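# The Cost of eCP: Exact Worst-Case Volume of Group-Averaged Conformal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a pretrained predictor over a symmetry group contracts its nonconformity scores in increasing convex order. A conformal set, however, is determined by one order statistic, which this ordering does not control. We ask by what factor averaging can enlarge the expected volume of the set, and compute it exactly for every group order $N$, output dimension $d$, calibration size $n$ and miscoverage rate $\alpha$. The factor depends on $n$ and $\alpha$ only through $j=\lfloor\alpha(n+1)\rfloor$, and it has a transition at $j=d$. As $N\to\infty$, it converges to $\frac1j\big(\frac{d-1}{d-j}\big)^{d-1}$ if $j<d$, grows like $(\log N)^{d-1}$ if $j=d$, and grows like $N^{j-d}$ if $j>d$. We then construct an invariant score whose factor is at most $j+1$ for every group and dimension. The proof also gives the best constant in the $N$-term triangle inequality for Lorentz spaces and settles a problem of Seeger and Trebels.

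## I. Introduction

Split conformal prediction (CP) turns a pretrained model into a set predictor with finite-sample coverage [1], [2]. Coverage holds for every model, so post-processing methods are compared by the size of their sets. When the data have a known symmetry, a natural method is to average the model over the group, which never increases a convex invariant risk [3], [4].

Bousias, Lindemann and Pappas [5] apply this idea to CP under the name eCP. They prove that the averaged model has smaller scores in increasing convex order, and observe that individual quantiles need not be ordered. Their comparison of expected volumes is accordingly an average over population confidence levels in $(1-\alpha,1)$. A user, however, fixes one level and draws a finite calibration set. It is natural to ask how much this user can lose by averaging.

Existing work on set size gives formulas for a fixed score [6], bounds for sets merged by voting [7], and asymptotic guarantees after model selection [8]. In risk management, the worst quantile of a sum has been studied for *prescribed* marginals [9]–[12]. We use an inequality and a coupling from that literature. In our problem the marginal is also chosen by the adversary, and the objective involves all quantiles at once.

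The closest results concern Lorentz spaces $L^{p,r}$, because expected conformal volume turns out to be a power of a weighted Lorentz quasi-norm. For $1<p<r$, Barza, Kolyada and Soria [13] found the best triangle constant for an *unrestricted* number of summands. Our limit for $j<d$ is the $d$-th power of their constant. For $p\le1$, substitutes for the triangle inequality are classical [14]–[16], and Seeger and Trebels [17] asked for the behavior of the best constant when $p<1$. Finite groups require the exact constant for a *fixed* number of summands, which to our knowledge was not known for $1<r<\infty$ even for two.

**Contributions:**

1. We determine the worst-case inflation of the expected volume under eCP, and of every moment of order $r\ge1$ of its radius. We do so for i.i.d. and for exchangeable data, where the answers differ.
2. We give an invariant score with inflation at most $j+1$. For infinite groups, this is asymptotically optimal among scores whose sets have the same volume at every input.
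3. We find the sharp $N$-term triangle constant of $L^{p,r}$ for $p<r$ and $1\le r<\infty$, and the sharp constant in the problem of [17].

## II. Preliminaries

### A. Group Actions & Averaged Predictors

Let $G$ be a compact metrizable group of order $N\in\{2,3,\dots,\infty\}$, with identity $e$ and Haar probability measure $\mu_G$. It acts measurably on $\mathcal X$ by $\phi_g$, and on $\mathcal Y=\mathbb R^d$ by a continuous linear representation $\psi_g$. A law $P$ on $\mathcal X\times\mathcal Y$ is *invariant* if every $\tau_g=(\phi_g,\psi_g)$ preserves it.

**Assumption 1.** The predictor $f:\mathcal X\to\mathbb R^d$ is bounded and measurable. Its score is $S_f(x,y)=\|f(x)-y\|$, for a norm preserved by every $\psi_g$.

Write
$$f_g=\psi_g\circ f\circ\phi_{g^{-1}},\qquad f^G=\int_G f_g\,d\mu_G(g).$$
The eCP method is CP applied to $f^G$. Since $S_{f_g}=S_f\circ\tau_{g^{-1}}$, the scores $S_{f_g}$ all have the same law under an invariant $P$.

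### B. Conformal Prediction & Rearrangements

Let $Z_1,\dots,Z_n$ be the calibration points and let $\alpha\in(0,1)$. We assume
$$j=\lfloor\alpha(n+1)\rfloor\ge1,$$
since otherwise the conformal set is the whole space. The set $C^f(x)$ is the ball around $f(x)$ whose radius $q_f$ is the $j$-th largest calibration score. Its volume is $\kappa q_f^d$, where $\kappa$ is the volume of the unit ball.

All probability spaces are taken to be atomless. A random variable $W\ge0$ has a nonincreasing rearrangement $W^*$ on $(0,1)$, and $W=W^*(U)$ for some uniform $U$. One can build $U$ from $W$ and an independent uniform variable. We call $\{U<a\}$ a *top event* of $W$. For real $j\ge1$ put
$$\Lambda_a(W)=\int_0^aW^*(u)\,ju^{j-1}du,\qquad \Lambda(W)=\Lambda_1(W)=\int_0^\infty \mathbb P(W>t)^j\,dt .$$
The Hardy–Littlewood rearrangement inequality gives
$$\Lambda(W)=\min_{U\text{ uniform}}\mathbb E[W\,jU^{j-1}].\tag{1}$$
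Write $\Lambda(W\mid A)$ for $\Lambda$ computed under the conditional law. If $\mathbb P(A)=a>0$, then
$$a^j\Lambda(W\mid A)=\Lambda(W\mathbf 1_A)\le\Lambda_a(W),\tag{2}$$
with equality for a top event.

Let $Q(W)$ be the expected $j$-th largest of $n$ independent copies of $W$. The beta law of uniform order statistics gives
$$Q(W)=\binom nj\int_0^1W^*(u)\,ju^{j-1}(1-u)^{n-j}du=\binom nj\int\Lambda_a(W)\,d\nu(a),\tag{3}$$
where $\nu$ is the probability measure on $(0,1]$ with $\nu((u,1])=(1-u)^{n-j}$ for $0\le u<1$.

Finally, let $W$ be bounded and let $E$ be an independent event of probability $\varepsilon$. Then $(W\mathbf 1_E)^*(u)=W^*(u/\varepsilon)\mathbf 1_{u<\varepsilon}$, so
$$Q(W\mathbf 1_E)=(1+o(1))\binom nj\varepsilon^j\Lambda(W)\qquad(\varepsilon\to0).\tag{4}$$

## III. Worst-Case Inflation under Group Averaging

**Definition 1 (Inflation factor).** Fix $G$, $\psi$, the norm, $n$, $\alpha$ and a real $r\ge1$. The *inflation factor* is the least $K\in[0,\infty]$ such that
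$$\mathbb E[q_{f^G}^{\,r}]\le K\,\mathbb E[q_f^{\,r}]$$
for all input spaces, all predictors $f$, and i.i.d. data from any invariant law.

The choice $r=d$ compares expected volumes, and $r=1$ compares expected radii. To state the answer, let $N$ be finite, let $j,r>1$, and set
$$\gamma=\frac{j-1}{r-1},\qquad w(v)=1-(N-1)v,\qquad H(v)=\frac{v^{-\gamma}+(N-1)w(v)^{-\gamma}}{N}.$$
For $0<v<1/N$, the mean of $H$ over $[v,1/N]$ is
$$M(v)=\frac1{1-Nv}\int_v^{w(v)}u^{-\gamma}du .$$

**Lemma 1.** For $N\ge3$, the equation $H=M$ has a unique root $v_N\in(0,1/N)$. We have $H>M$ to its left and $H<M$ to its right, and $v_N$ minimizes $M$. With the convention $v_2=1/2$, the function $H$ is decreasing on $(0,v_N]$ for every $N\ge2$.

**Definition 2.** For real $j,r>1$, let
$$K_N(j,r)=\left(jN\int_0^{1/N}H\big(\min\{v,v_N\}\big)^{1-r}\,dv\right)^{-1}.\tag{5}$$
If $j=1$ or $r=1$, let $K_N(j,r)=N^{j-1}$.

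**Theorem 1 (Exact inflation).** If $G$ is finite, the inflation factor equals $K_N(j,r)$. This quantity is nondecreasing in $N$. If $G$ is infinite, the inflation factor equals $\lim_{N\to\infty}K_N(j,r)$.

Moreover, the upper bound $K_m(j,r)$ holds for the average over any $m\ge2$ group elements chosen independently of the data.

The last statement covers the Monte Carlo implementation of eCP. The norm, the representation and the structure of the group play no role in the factor.

**Theorem 2 (Transition at $j=r$).** Fix real $j,r\ge1$. As $N\to\infty$,
$$K_N(j,r)\sim\begin{cases}\dfrac1j\Big(\dfrac{r-1}{r-j}\Big)^{r-1},& j<r,\\[2mm] \dfrac1r(\log N)^{r-1},& j=r,\\[2mm] \dfrac1r\Big(\dfrac{j-1}{j-r}\Big)^{j-1}N^{j-r},& j>r.\end{cases}$$

**Corollary 1.** The inequality $\mathbb E\,\mathrm{Vol}(C^{f^G})\le\mathbb E\,\mathrm{Vol}(C^f)$ holds for all predictors and invariant laws if and only if $\alpha(n+1)<2$. For infinite $G$ and $d\ge2$, it holds up to a finite factor if and only if $\alpha(n+1)<d$.

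Thus the worst case deteriorates both with a larger group and with a larger calibration set. The protection offered by a high output dimension relies on independence, and it disappears under the weaker hypothesis used in [5].

**Theorem 3 (Exchangeable data).** In Definition 1, allow every law of $(Z_1,\dots,Z_{n+1})$ that is invariant under permutations and under $G^{n+1}$. Then the inflation factor is $N^{j-1}$ for every $r\ge1$, with $\infty^0=1$.

### A. Reduction to orbits with a constant average score

Theorem 1 rests on two lemmas. The first solves the problem when the average score along the orbit is constant. The second slices a general problem into problems of that kind. In this subsection $j,r\ge1$ are real and $N$ is finite.

**Lemma 2.** If $T_1,\dots,T_N\ge0$ and $\frac1N\sum_iT_i=1$ almost surely, then
$$\frac1N\sum_{i}\Lambda(T_i^r)^{1/r}\ge K_N(j,r)^{-1/r}.$$
Equality holds for some identically distributed $T_1,\dots,T_N$.

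**Lemma 3.** For finite random variables $R,W\ge0$,
$$\Lambda(RW)\ge\int_0^\infty\Lambda(R\,\mathbf 1_{W>t})\,dt .$$

Lemma 3 is a form of the classical $r$-concavity of $L^{p,r}$ for $p\le r$. Combining the two lemmas loses nothing in the constant.

**Theorem 4.** For finite random variables $S_1,\dots,S_N\ge0$ with average $\bar S$,
$$\Lambda(\bar S^r)^{1/r}\le K_N(j,r)^{1/r}\,\frac1N\sum_i\Lambda(S_i^r)^{1/r},$$
and the constant is attained.

## IV. Linear Inflation via an Invariant Score

The large factors above arise because a few bad poses can move the average. This suggests a score in which each pose has bounded influence. Let $V_g(x,y)=\kappa\|f_g(x)-y\|^d$ be the volume that pose $g$ needs in order to cover $y$, and define
$$\rho(x,y)=\inf\Big\{t>0:\ \int_G\Big(1-\frac{V_g(x,y)}t\Big)_+^{j}d\mu_G(g)>\frac1{j+1}\Big\}.\tag{6}$$
This has the form of the p-value merging rules of Vovk, Wang and Wang [18], with calibrator $(j+1)(1-s)_+^j$ and volumes in place of p-values.

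Let $q_\rho$ be the $j$-th largest of $\rho(Z_1),\dots,\rho(Z_n)$, and put $C^\rho(x)=\{y:\rho(x,y)\le q_\rho\}$. This requires the same model evaluations as eCP and one scalar root search per score. The score is invariant, so $C^\rho$ is equivariant. As a split conformal set, it has coverage at least $1-\alpha$.

**Definition 3.** An invariant score $\sigma\ge0$ has *constant volume* if $\mathrm{Vol}\{y:\sigma(x,y)\le t\}=t$ for all $x$ and all $t\ge0$.

This class contains $\kappa\|\tilde f(x)-y\|^d$ for every equivariant predictor $\tilde f$, however it is obtained from $f$.

**Theorem 5.** Let the data be i.i.d. from an invariant law.

(a) For every $G$, $d$, $n$, $\alpha$ and $f$,
$$\mathbb E\,\mathrm{Vol}(C^\rho)\le(j+1)\,\mathbb E\,\mathrm{Vol}(C^f).$$
Some constant-volume score satisfies the same bound.

(b) Let $G$ be infinite and fix $d$. There is a predictor $f$ such that every constant-volume score, even one depending on $f$, $n$ and $\alpha$, has worst-case volume ratio at least $(1-o(1))j$ relative to $C^f$. The $o(1)$ depends only on $j$ and $d$, and tends to zero as $j\to\infty$.

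Hence for infinite groups the minimax inflation among constant-volume scores is asymptotic to $j$, while that of averaging is infinite for $j>d$.

## V. Examples

Let $G=C_2$ act on the plane by a half-turn, and take $n=39$ and $\alpha=0.05$, so that $j=2$. Suppose the model is exact except on rare scenes. On those scenes its two poses overshoot in the same direction by $T$ and $2-T$, with $T$ uniform on $[0,2]$.

The averaged error is then $1$. To leading order, the expected area comes from calibration sets containing exactly two rare scenes. On such sets eCP has area $\pi$, while CP has expected area $\pi\,\mathbb E\min\{T,T'\}^2=2\pi/3$, where $T'$ is an independent copy of $T$. Formula (5) gives $K_2(2,2)=3/2$, so this example is asymptotically extremal. For $n=59$ the factor is $K_2(3,2)=4/(3\pi-8)\approx2.81$.

A planar trajectory of 12 steps, scored by one norm on the whole trajectory, has $d=24$. Table I evaluates Theorems 1 and 2 in this case.

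| $n$ | 19 | 39 | 99 | 199 | $\ge479$ |
|---|---|---|---|---|---|
| $j$ | 1 | 2 | 5 | 10 | $\ge24$ |
| eCP, exact factor | 1 | 1.39 | 16.2 | $9.1\times10^3$ | $\infty$ |
| Score (6), upper bound | 2 | 3 | 6 | 11 | $j+1$ |

*Table I. Worst-case inflation of expected volume for $G=\mathrm{SO}(2)$, $d=24$ and $\alpha=0.05$.*

## VI. Future Work & Limitations

These are worst-case results, and they are consistent with the empirical gains reported in [5]. The laws that approach our constants concentrate the model's errors on rare inputs, and smaller constants should hold under tail assumptions. Theorem 5(b) is asymptotic and concerns constant-volume scores only. We do not know the exact minimax value in that class for a fixed $j\ge2$, and we have not tested the score (6) on data.

## APPENDIX I - Sharp Triangle Inequalities in Lorentz Spaces

On a nonzero atomless $\sigma$-finite measure space, let
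$$\|F\|_{p,r}^r=\frac rp\int_0^\infty\big(u^{1/p}F^*(u)\big)^r\frac{du}u .$$
For $p<1$ and $p<r<\infty$, let $C(p,r)$ be the best constant in
$$\Big\|\sum_iF_i\Big\|_{p,r}\le C(p,r)\Big(\sum_i\|F_i\|_{p,r}^p\Big)^{1/p}.$$
Seeger and Trebels [17, §2.5] proved, with an absolute constant $A$, that
$$C(p,r)\le A^{1/p}\Big(\frac1{1-p}\Big)^{1/p-1/r}\Big(1+\frac pr\log\frac1{1-p}\Big)^{1/p-1/r}.$$
They asked for more precise information, and in particular whether the logarithm is necessary.

**Corollary 2.** Let $0<p<r<\infty$.

(a) If $r\ge1$, the best constant in $\|\sum_{i=1}^NF_i\|_{p,r}\le C\sum_{i=1}^N\|F_i\|_{p,r}$ is $K_N(r/p,r)^{1/r}$.

(b) If $p<1$, then $C(p,r)=1$ for $r\le1$, and
$$C(p,r)=r^{-1/r}\Big(\frac{r-p}{r(1-p)}\Big)^{1/p-1/r}\qquad\text{for }r\ge1.$$
In particular, the logarithm is not necessary.

*Proof.* Put $j=r/p$. On a probability space, $\|F\|_{p,r}^r=\Lambda(|F|^r)$, so (a) is Theorem 4. Rescaling the measure and using monotone convergence gives the general case.

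For (b), first let $r\ge1$. Take the product of the measure space with the uniform probability on $\mathbb Z/N$, and put $\tilde F_i(\cdot,l)=F_{i+l}$. These functions have the same sum as the $F_i$. The distribution function of each is the average of the distribution functions of the $F_i$.

The quantity $\|F\|_{p,r}^p$ is the $L^j(d(t^r))$ norm of the distribution function of $F$. Minkowski's inequality therefore gives $\|\tilde F_1\|_{p,r}^p\le\frac1N\sum_i\|F_i\|_{p,r}^p$. By (a),
$$\Big\|\sum_{i=1}^NF_i\Big\|_{p,r}\le\big(N^{r-j}K_N(j,r)\big)^{1/r}\Big(\sum_{i=1}^N\|F_i\|_{p,r}^p\Big)^{1/p},$$
with equality for the family in Lemma 2. Any finite family can be padded with zeros, so $C(p,r)$ is the limit of these constants. Since $j>r$, Theorem 2 evaluates it.

For $r<1$, use $|\sum_iF_i|^r\le\sum_i|F_i|^r$ and $C(p/r,1)=1$. ∎

## APPENDIX II - Proofs

We abbreviate $K_N=K_N(j,r)$. For $j,r>1$ we write
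$$\hat H(v)=H(\min\{v,v_N\}),\qquad I_N=N\int_0^{1/N}\hat H^{1-r}dv,$$
so that $K_N=1/(jI_N)$.

**Proof of Lemma 1.** The function $H$ is strictly convex, $H(0+)=\infty$, and $H'(1/N)$ has the sign of $(N-1)^2-1$. This proves the claim for $N=2$.

For $N\ge3$, $H$ has an interior minimizer $v_*$. Put $D(v)=\int_v^{1/N}(H(t)-H(v))\,dt$, which has the sign of $M-H$. Since $D'(v)=-(1/N-v)H'(v)$, the function $D$ increases on $(0,v_*)$ and then decreases to $D(1/N)=0$. Also $D(0+)=-\infty$, because $\int_v^{1/N}H=o(v^{-\gamma})$. So $D$ has exactly one root in $(0,1/N)$, which lies in $(0,v_*)$, and its signs are as claimed. The root minimizes $M$ because $M'=(M-H)/(1/N-v)$. ∎

**Proof of Lemma 2.** If $j=1$, the bound is Minkowski's inequality, with equality for $T_i\equiv1$.

If $r=1$, use $T_i\le N$. Jensen's inequality gives $\Lambda(T_i)=\int_0^N\mathbb P(T_i>t)^jdt\ge N^{1-j}(\mathbb ET_i)^j$, and a second application gives the bound. Equality holds when one uniformly chosen $T_i$ equals $N$ and the others vanish.

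Now let $j,r>1$.

*Step 1: constraints on the rearrangements.* Put $F=\frac1N\sum_iT_i^*$. We claim that
$$\int_v^{w(v)}F(u)\,du\ge1-Nv\qquad(0\le v<1/N).\tag{7}$$
This is a case of the aggregation inequality of [11], [12], and we recall its proof. Write $T_i=T_i^*(U_i)$. The event $\{U_i>v\text{ for all }i\}$ contains an event $E$ of probability exactly $1-Nv$. On $E$, the variable $U_i$ has a density bounded by $1$, supported in $(v,1)$, with mass $w(v)-v$. Since $T_i^*$ is nonincreasing, $\mathbb E[T_i\mathbf 1_E]\le\int_v^{w(v)}T_i^*$. Averaging over $i$ gives (7).

*Step 2: the lower bound.* Let $F\ge0$ be any function satisfying (7). Put $\ell(u)=\min\{u,(1-u)/(N-1)\}$, so that $\{\ell>v\}=(v,w(v))$. For every measurable $a\ge0$,
$$\int_0^1a(\ell(u))\,du=N\int_0^{1/N}a\,dv,\qquad\int_0^1a(\ell(u))\,u^{-\gamma}du=N\int_0^{1/N}aH\,dv .$$
Let $\omega=(\hat H\circ\ell)^{1-r}$ and $r'=r/(r-1)$. By the definition of $v_N$, the functions $H$ and $\hat H$ have the same integral over $[v_N,1/N]$, where $\hat H$ is constant. Hence
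$$\int_0^1\omega\,du=I_N,\qquad\int_0^1\omega^{r'}u^{-\gamma}du=N\int_0^{1/N}\hat H^{-r}H\,dv=I_N.\tag{8}$$

Since $\hat H$ is continuous and nonincreasing, every nonempty set $\{\omega>t\}$ is an interval $(v,w(v))$. Integrating (7) over $t$ gives $\int F\omega\ge\int\omega$. By Hölder's inequality and (8),
$$I_N\le\int_0^1F\omega\,du\le\Big(\int_0^1F^ru^{j-1}du\Big)^{1/r}I_N^{1/r'}.$$
Therefore
$$\int_0^1F^r\,ju^{j-1}du\ge jI_N=1/K_N.\tag{9}$$
Applying Minkowski's inequality to $F=\frac1N\sum_iT_i^*$ proves the bound of the lemma. Equality in Hölder's inequality requires $F$ to be proportional to
$$F_0(u)=u^{-\gamma}/\hat H(\ell(u)).$$

*Step 3: equality.* We construct $T_1,\dots,T_N$ with average $1$, each distributed as $F_0(U)$, using the coupling of [9], [10].

With probability $Nv_N$, draw $v$ uniformly from $(0,v_N)$. Give one uniformly chosen coordinate the value $F_0(v)$ and all others the value $F_0(w(v))$. Their average is $H(v)/H(v)=1$.

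The remaining probability is positive only for $N\ge3$. Here we use the theorem of Wang and Wang [9]: *if a law has a monotone density on $[a,b]$ and its mean lies in $[a+\frac{b-a}N,\,b-\frac{b-a}N]$, then it is the common law of $N$ random variables with constant sum.*

For $u$ uniform on $[v_N,w(v_N)]$, the variable $u^{-\gamma}$ has a decreasing density on $[a,b]=[w(v_N)^{-\gamma},v_N^{-\gamma}]$. Its mean is $M(v_N)=H(v_N)=a+\frac{b-a}N$. The theorem applies, and dividing the resulting variables by $H(v_N)$ makes their average $1$.

Each $T_i$ is now $F_0$ evaluated at a point that is uniform on $(0,v_N)$, $(v_N,w(v_N))$ or $(w(v_N),1)$, with probability equal to the length of the interval. So $T_i$ has the law of $F_0(U)$. By (1), (8) and $j-1-\gamma r=-\gamma$,
$$\Lambda(T_i^r)\le\int_0^1F_0^r\,ju^{j-1}du=jI_N .$$
Together with the lower bound, this gives equality. ∎

**Proof of Lemma 3.** Choose $U$ attaining the minimum in (1) for $RW$. Tonelli's theorem gives
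$$\Lambda(RW)=\int_0^\infty\mathbb E[R\,\mathbf 1_{W>t}\,jU^{j-1}]\,dt .$$
By (1), the integrand is at least $\Lambda(R\mathbf 1_{W>t})$. ∎

**Proof of Theorem 4.** Put $T_i=S_i/\bar S$, with $T_i=1$ where $\bar S=0$. Let $A_t=\{\bar S^r>t\}$ and $a_i(t)=\Lambda(T_i^r\mathbf 1_{A_t})^{1/r}$. Lemma 2 under $\mathbb P(\cdot\mid A_t)$, together with (2), gives
$$\frac1N\sum_ia_i(t)\ge K_N^{-1/r}\,\mathbb P(A_t)^{j/r}.$$
Take $L^r(dt)$ norms. The right side has norm $K_N^{-1/r}\Lambda(\bar S^r)^{1/r}$. Lemma 3, with $R=T_i^r$ and $W=\bar S^r$, gives $\|a_i\|_{L^r}\le\Lambda(S_i^r)^{1/r}$. Minkowski's inequality completes the proof. The family from Lemma 2 attains the constant. ∎

**Proof of Theorem 1.**

*Upper bound.* Fix $g_1,\dots,g_m$ and put $S_i=S_{f_{g_i}}(Z)$ with $Z\sim P$. Each $S_i$ has the law of $S_f(Z)$, and the score of $\frac1m\sum_if_{g_i}$ is at most $\bar S$. Let $A$ be a top event of $\bar S$ with probability $a$. Applying Theorem 4 to the variables $S_i\mathbf 1_A$ and using (2),
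$$\Lambda_a(\bar S^r)=\Lambda(\bar S^r\mathbf 1_A)\le K_m\max_i\Lambda(S_i^r\mathbf 1_A)\le K_m\Lambda_a(S_f^r).$$
By (3), $Q(\bar S^r)\le K_mQ(S_f^r)$. This proves the bound for finite groups and, by conditioning, for random lists of elements.

For infinite $G$, draw the $g_i$ independently from $\mu_G$. The averages converge almost surely to $f^G$ at the calibration inputs. Fatou's lemma gives the bound $\liminf_mK_m$.

*Lower bound.* Partition $G$ into sets $G_1,\dots,G_m$ of measure $1/m$. Here $m=N$ if $G$ is finite, and $m\ge2$ is arbitrary otherwise. Fix a unit vector $y_0$ and define
$$\mathcal X=G\times[0,m]^m,\qquad\phi_h(g,t)=(hg,t),\qquad f(g,t)=t_i\,\psi_gy_0\quad(g\in G_i).\tag{10}$$
Then $f^G(g,t)=\bar t\,\psi_gy_0$, where $\bar t$ is the average of the coordinates.

Let $T=(T_1,\dots,T_m)$ be extremal in Lemma 2, let $g\sim\mu_G$, and let $E$ have probability $\varepsilon$, all independent. Take $X=(g,T\mathbf 1_E)$ and $Y=0$. This law is invariant. We have $S_{f^G}=\mathbf 1_E$, and $S_f$ has the law of $T_1\mathbf 1_E$. By (4),
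$$\frac{\mathbb E[q_{f^G}^r]}{\mathbb E[q_f^r]}\longrightarrow\frac1{\Lambda(T_1^r)}=K_m\qquad(\varepsilon\to0).$$

*Monotonicity.* Only $j,r>1$ needs an argument. Let $F=T_1^*$ for the extremal family with $N$ terms. By (7), its mean over $[v,1-(N-1)v]$ is at least $1$. Since $F$ is nonincreasing, so is its mean over $[v,1-Nv]$ for $v<1/(N+1)$. Thus $F$ satisfies (7) for $N+1$, and (9) gives $1/K_N\ge1/K_{N+1}$. ∎

**Proof of Theorem 2.** The cases $j=1$ and $r=1$ follow from Definition 2. Otherwise let $N\ge3$, $z_N=Nv_N$ and $h_N=H(v_N)=\min M$. Since $\hat H\ge h_N$, with equality on $[v_N,1/N]$,
$$(1-z_N)h_N^{1-r}\le I_N\le h_N^{1-r}.\tag{11}$$
Moving the endpoints of an interval to the right decreases the mean of $u^{-\gamma}$ over it. Hence
$$h_N\ge\frac N{N-1}\int_{1/N}^1u^{-\gamma}du.\tag{12}$$

*Case $j<r$.* Here $\gamma<1$. By (11) and (12), $\limsup I_N\le(1-\gamma)^{r-1}$. The mean of $\hat H$ over $(0,1/N)$ is $\int_0^1u^{-\gamma}du=1/(1-\gamma)$, so Jensen's inequality gives $I_N\ge(1-\gamma)^{r-1}$. It remains to substitute $1-\gamma=(r-j)/(r-1)$.

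*Case $j=r$.* Here $\gamma=1$ and
$$M(z/N)=\frac{\log(1+N(1-z)/z)}{1-z}.$$
Taking $z=1/\log N$ and using (12) gives $h_N\sim\log N$. For fixed $\delta\in(0,1)$ and $z\ge\delta$,
$$M(z/N)\ge\frac{\log(1+N(1-z))}{1-z}\ge\frac{\log(1+N(1-\delta))}{1-\delta}\sim\frac{\log N}{1-\delta}.$$
Hence $z_N\to0$, and (11) gives $I_N\sim(\log N)^{1-r}$.

*Case $j>r$.* Here $\gamma>1$. Locally uniformly in $z\in(0,1)$,
$$N^{1-\gamma}H(z/N)\to z^{-\gamma},\qquad N^{1-\gamma}M(z/N)\to\frac{z^{1-\gamma}}{(\gamma-1)(1-z)}.$$
The two limits cross only at $z_*=(\gamma-1)/\gamma=(j-r)/(j-1)$. The signs in Lemma 1 force $z_N\to z_*$.

We have $N^{1-\gamma}H(z/N)\ge1$ and $(\gamma-1)(r-1)=j-r$. Bounded convergence therefore gives
$$jN^{j-r}I_N\to j\int_0^1\min\{z,z_*\}^{j-1}dz=z_*^{j-1}\big(j-(j-1)z_*\big)=r\,z_*^{j-1}.\qquad∎$$

**Proof of Corollary 1.** If $j=1$, then $K_N=1$. If $j\ge2$ and $r=1$, then $K_N=N^{j-1}>1$. If $j\ge2$ and $r>1$, apply (9) to $F\equiv1$. The inequality is strict because $F_0$ is not constant, so again $K_N>1$. Both claims now follow from Theorems 1 and 2 with $r=d$. ∎

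**Proof of Theorem 3.** Draw independent Haar elements $g_1,\dots,g_n$. By invariance, $q_f$ has the law of the $j$-th largest of the scores $S_{f_{g_i}}(Z_i)$. Call this variable $q$, and condition on the data. There are $j$ indices $i$ with
$$\int_G S_{f_g}(Z_i)\,d\mu_G(g)\ge S_{f^G}(Z_i)\ge q_{f^G}.$$
If $j=1$, Jensen's inequality gives the upper bound.

For $j\ge2$ we may assume $N<\infty$. Among these $j$ indices, let $i_0$ minimize $\max_gS_{f_g}(Z_i)$. With probability at least $N^{1-j}$, independently of $g_{i_0}$, the other $j-1$ scores take their maximal values. On that event $q\ge S_{f_{g_{i_0}}}(Z_{i_0})$. Jensen's inequality gives $\mathbb E[q^r\mid Z_1,\dots,Z_n]\ge N^{1-j}q_{f^G}^r$.

For sharpness use (10), with $Y=0$ and independent Haar first coordinates. Assign the vectors $t$ to the $n+1$ points in uniformly random order. One vector is $(1,\dots,1)$, another $j-1$ are $(m,0,\dots,0)$, and the rest are zero.

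If the test point receives a nonzero vector, both radii vanish. Otherwise $q_{f^G}=1$, while $q_f$ equals $1$ with probability $m^{1-j}$ and is zero otherwise. The ratio is $m^{j-1}$. ∎

**Proof of Theorem 5.**

*(a)* Since $\mathrm{Vol}\{y:V_g(x,y)\le s\}=s$, we have
$$\int_{\mathbb R^d}\big(1-V_g(x,y)/t\big)_+^j\,dy=\frac t{j+1}.$$
Markov's inequality gives $\mathrm{Vol}\{y:\rho(x,y)<t\}\le t$ for all $t>0$. Hence $\mathrm{Vol}\{y:\rho(x,y)\le t\}\le t$ for all $t\ge0$, and $\mathrm{Vol}(C^\rho)\le q_\rho$. With $W=V_e(Z)$ and $\rho=\rho(Z)$, it suffices to show $Q(\rho)\le(j+1)Q(W)$.

Put $R=W/\rho$ where $\rho>0$, and $R=0$ elsewhere. Let $A$ be a top event of $\rho$ with probability $a$, built from $\rho$ and an independent uniform variable. Let $A_t=A\cap\{\rho>t\}$ for $t>0$, and suppose $\mathbb P(A_t)>0$.

Because $\rho$ is invariant, the law of $Z$ given $A_t$ is invariant. By continuity, the integral in (6) equals $1/(j+1)$ at the value $\rho$ whenever $\rho>0$. Therefore $\mathbb E[(1-R)_+^j\mid A_t]=1/(j+1)$.

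Write $\lambda(s)=\mathbb P(R>s\mid A_t)$. The last identity and Hölder's inequality give
$$\frac1{j+1}=\int_0^1(1-s)^{j-1}\lambda(s)\,ds\le\Big(\frac1{j+1}\Big)^{(j-1)/j}\Big(\int_0^1\lambda^jds\Big)^{1/j}.$$
So $\Lambda(R\mid A_t)\ge1/(j+1)$. By (2) and Lemma 3,
$$\Lambda_a(W)\ge\Lambda(R\rho\mathbf 1_A)\ge\frac1{j+1}\int_0^\infty\mathbb P(A_t)^jdt=\frac{\Lambda_a(\rho)}{j+1}.$$
Now (3) gives the bound.

To obtain a constant-volume score, order the labels lexicographically by $(\rho(x,y),\|y\|)$. Let $\sigma(x,y)$ be the volume of the labels that precede $y$. Ties have volume zero, so $\sigma$ has constant volume. It is invariant and satisfies $\sigma\le\rho$, so $Q(\sigma)\le Q(\rho)$.

*(b)* Let $B$ be the centered ball of volume $1$. Since $\mu_G$ is atomless, some measurable map $b:G\to B$ carries it to the uniform law. Take $\mathcal X=G\times\{0,1\}$, with $G$ acting on the first factor, and put $f(g,0)=0$ and $f(g,1)=\psi_gb(g)$.

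Let $\sigma$ have constant volume, and fix $\delta\in(0,1/2)$. By comparing volumes, there is $y_1\in(1-\delta)B$ with $\sigma((e,1),y_1)>(1-2\delta)^d$. Draw $g\sim\mu_G$. On an independent event $E$ of probability $\varepsilon$ set $Z=((g,1),\psi_gy_1)$, and otherwise set $Z=((g,0),0)$. This law is invariant, and
$$\sigma(Z)\ge(1-2\delta)^d\mathbf 1_E,\qquad\kappa S_f(Z)^d=W\mathbf 1_E,\qquad W:=\kappa\|b(g)-y_1\|^d.$$
We have $W\le2^d$, and $\mathbb P(W>t)=1-t$ for $0\le t\le\delta^d$. Hence $\Lambda(W)\le\frac1{j+1}+2^d(1-\delta^d)^j$. By (4), the worst-case ratio is at least
$$\frac{(1-2\delta)^d}{\frac1{j+1}+2^d(1-\delta^d)^j}.$$
For large $j$, the choice $\delta=j^{-1/(2d)}$ makes this $(1-o(1))j$. ∎

## References

[1] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[2] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman, "Distribution-free predictive inference for regression," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

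[3] S. Chen, E. Dobriban, and J. H. Lee, "A group-theoretic framework for data augmentation," *J. Mach. Learn. Res.*, vol. 21, 2020.

[4] B. Elesedy and S. Zaidi, "Provably strict generalisation benefit for equivariant models," in *ICML*, 2021.

[5] N. Bousias, L. Lindemann, and G. Pappas, "eCP: Equivariant conformal prediction with pre-trained models," arXiv:2602.03986, 2026.

[6] G. S. Dhillon, G. Deligiannidis, and T. Rainforth, "On the expected size of conformal prediction sets," in *AISTATS*, 2024.

[7] M. Gasparin and A. Ramdas, "Merging uncertainty sets via majority vote," arXiv:2401.09379.

[8] R. Liang, W. Zhu, and R. F. Barber, "Conformal prediction after data-dependent model selection," arXiv:2408.07066.

[9] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, 2011.

[10] R. Wang, L. Peng, and J. Yang, "Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities," *Finance Stoch.*, vol. 17, 2013.

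[11] P. Embrechts, H. Liu, and R. Wang, "Quantile-based risk sharing," *Oper. Res.*, vol. 66, 2018.

[12] J. Blanchet, H. Lam, Y. Liu, and R. Wang, "Convolution bounds on quantile aggregation," arXiv:2007.09320.

[13] S. Barza, V. Kolyada, and J. Soria, "Sharp constants related to the triangle inequality in Lorentz spaces," *Trans. Amer. Math. Soc.*, vol. 361, pp. 5555–5574, 2009.

[14] E. M. Stein and N. J. Weiss, "On the convergence of Poisson integrals," *Trans. Amer. Math. Soc.*, vol. 140, 1969.

[15] E. M. Stein, M. H. Taibleson, and G. Weiss, "Weak type estimates for maximal operators on certain $H^p$ classes," *Rend. Circ. Mat. Palermo*, suppl. 1, 1981.

[16] P. Sjögren, "Convolutors on Lorentz spaces $L^{1,q}$ with $1<q<\infty$," *Proc. London Math. Soc.*, vol. 64, 1992.

[17] A. Seeger and W. Trebels, "Embeddings for spaces of Lorentz–Sobolev type," arXiv:1801.10570.

[18] V. Vovk, B. Wang, and R. Wang, "Admissible ways of merging p-values under arbitrary dependence," *Ann. Statist.*, vol. 50, 2022.
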